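# Error Estimation for Randomized Newton Methods That Keep Their Sample: A Conditioned Bootstrap Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled and distributed Newton methods often draw their rows once and keep them, because moving data is expensive. The existing guarantee for bootstrapping their error, however, assumes a new sample at every iteration. We ask what happens when the sample is kept. First, the ordinary bootstrap can fail. On a well-conditioned ridge regression problem, the coverage of its 95% bound for the Newton decrement tends to 62% at the second iteration and 45% at the third. Second, the error can still be estimated, by adding a small amount of noise to each step and *conditioning the bootstrap on the residuals of earlier steps*. We prove a non-asymptotic guarantee that holds for non-quadratic objectives, every error measure, and arbitrary adaptive choices of the iterates. Third, the conditional mean of the error can be subtracted. Up to our approximation bound, the corrected step is at least as accurate as one from a fresh sample, in every norm, and it can be more accurate by an arbitrarily large factor.

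## 1. Introduction

Randomized Newton methods replace the Hessian by an approximation built from a subset of the data (Pilanci & Wainwright, 2017; Wang et al., 2018). Chen & Lopes (2020) showed that the resulting error can be estimated by resampling the rows already in hand. Their theorem assumes that these rows are redrawn at each iteration. In their distributed experiments, as is usual in practice, each worker keeps its rows for the whole run.

The difference matters because the bootstrap treats the current gradient as fixed. Near the optimum, that gradient is mostly the error left by the previous step. If the sample is kept, the gradient therefore tends to point in directions where this particular sample is inaccurate, and resampling does not reproduce that selection.

The same dependence is also a source of information, since every completed step reveals something about how the sample differs from the full data. We show that this information determines the conditional distribution of the next error, and that a single worker can estimate this distribution.

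### 1.1. Background and Setting

We consider objectives

$$f(w)=\tfrac1n\textstyle\sum_{i=1}^n\varphi(a_i^\top w,b_i)+r(w),\qquad w\in\mathbb R^d,$$

where $\varphi(\cdot,b)$ and $r$ are convex and twice differentiable. Write $h_i(w)=\partial_1^2\varphi(a_i^\top w,b_i)a_ia_i^\top$. At an iterate $w_k$ with gradient $g_k$, the Hessian, Newton step and squared Newton decrement are

$$H_k=\tfrac1n\textstyle\sum_i h_i(w_k)+\nabla^2r(w_k),\qquad \Delta_k=H_k^{-1}g_k,\qquad \delta_k^2=g_k^\top\Delta_k .$$

**Kept samples.** Each of $m$ workers holds a list $\mathcal I_j$ of $t$ indices. All $N=mt$ indices are drawn once, independently and uniformly from $\{1,\dots,n\}$. The randomized step is

$$\widetilde\Delta_k=\tfrac1m\textstyle\sum_{j=1}^m\widetilde H_{k,j}^{-1}g_k,\qquad \widetilde H_{k,j}=\tfrac1t\sum_{i\in\mathcal I_j}h_i(w_k)+\nabla^2r(w_k).$$

This is GIANT (Wang et al., 2018). For $m=1$ it is NEWTON SKETCH with uniform sampling (Pilanci & Wainwright, 2017).

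### 1.2. Problem Formulation

The data are deterministic. If $s_k$ is the step returned at iteration $k$, its error and residual are

$$\mathfrak e_k=\Delta_k-s_k,\qquad y_k=g_k-H_ks_k=H_k\mathfrak e_k .$$

The user chooses an error measure $\rho_k$, which may depend on the past. For example, $\rho_k$ may be any norm. The choice $\rho_k(\mathfrak e)=|g_k^\top\mathfrak e|$ gives the error of the approximate decrement $g_k^\top s_k$.

We seek an estimate $\widehat q_k$ such that $\rho_k(\mathfrak e_k)\le\widehat q_k$ with probability about $1-\alpha$, *conditionally on the earlier iterations*. The estimate may use the sample and $y_1,\dots,y_{k-1}$. It may not use $y_k$, which requires another pass over the data.

### 1.3. Related Work and Contributions

The closest work is Chen & Lopes (2020), which gives a non-asymptotic guarantee for the decrement under fresh sampling. Lopes et al. (2018) and Narahara et al. (2026) prove asymptotic guarantees for sketched least squares and ridge regression, and the latter also use a linearized bootstrap. These results do not allow the problem being solved to depend on the sketch.

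Fixed sketches have mainly been studied through convergence rates. For least squares with Gaussian or Hadamard sketches, Lacotte & Pilanci (2020) show that a fixed sketch with suitable momentum asymptotically matches or beats the heavy-ball method with refreshed sketches. Lacotte & Pilanci (2021) bound the decrement error of a fixed sketch by its worst-case distortion. Tatzel et al. (2024) study the bias caused by using one mini-batch for both directions and curvature, and they remove it with a second batch.

Several ingredients of our approach are borrowed. Gaussian conditioning for iterations that reuse a random matrix is due to Bolthausen (2014). Quasi-Newton updates were interpreted as Gaussian regression by Hennig & Kiefel (2013), and our correction is a regression estimator in the sense of survey sampling (Deville & Särndal, 1992). Added noise and information bounds are standard in adaptive data analysis (Dwork et al., 2015), where Wang et al. (2016) use the same conditional-mean formula for queries that are assumed Gaussian. Lemma 1 combines Lindeberg's method with a change of measure, as Dembo et al. (2021) do for spin-glass dynamics.

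To our knowledge, the following contributions are new.

1. We give a calibrated error estimate for randomized Newton methods with a kept sample. It covers the step as well as the decrement, and it permits adaptive stopping (Theorem 1 and Corollary 1).
2. We show that a corrected kept sample is at least as accurate as a fresh one, for deterministic data, non-quadratic objectives and all norms (Corollary 2).
3. We compute the limiting coverage of the ordinary bootstrap in an example where it fails (Theorem 2).

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Absolute constants are written as $c$, and $A\lesssim B$ means $A\le cB$. Averages over $i\in\{1,\dots,n\}$ and over $i\in\mathcal I_j$ are written as $P$ and $P_j$. A positive definite matrix with $d\times d$ blocks has a unique *block factorization* $RDR^\top$, where $R$ is block lower triangular with identity diagonal blocks and $D=\operatorname{diag}(D_1,D_2,\dots)$. The first $k$ block rows of $R$ and $D$ depend only on the leading $k\times k$ blocks of the matrix.

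## 2. Methods

### 2.1. The Idea in a Nutshell

To first order, $g_k-H_k\widetilde\Delta_k$ is the sample average of the vectors $(h_i(w_k)-Ph(w_k))\Delta_k$. Residuals from different iterations are thus averages over the same rows, and their covariances can be estimated from those rows. We regress the current residual on the earlier ones and draw Gaussian replicates around the prediction.

Exact steps reveal too much for a Gaussian description to hold. For instance, if $d=m=1$ and the numbers $h_i(w_1)$ are rationally independent, then $\widetilde\Delta_1$ determines the sample. For this reason, we dither each step with Gaussian noise at a level $\tau\in(0,1]$ relative to the sampling scale $N^{-1/2}$. The theory allows $\tau\to0$.

### 2.2. The Conditioned Bootstrap

Apart from the usual computation of $\widetilde\Delta_k$, the procedure runs on worker 1. A switch $\lambda\in\{0,1\}$, fixed for the run, determines whether the predicted error is subtracted. We take $B$ large enough that $b_\alpha=\lceil(1-\alpha)(B+1)\rceil\le B$.

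> **Algorithm 1** (iteration $k$)
>
> **Input:** $w_k$, $g_k$, $\widetilde\Delta_k$, the residuals $y_1,\dots,y_{k-1}$, and the quantities stored at earlier iterations.
>
> 1. Put $\widehat H_k=\widetilde H_{k,1}$ and $\widehat\delta_k^2=g_k^\top\widehat H_k^{-1}g_k$. For $i\in\mathcal I_1$, put
> $$\widehat F_k(i)=h_i(w_k)-P_1h(w_k),\qquad \widehat\psi_k(i)=\widehat F_k(i)\widehat H_k^{-1}g_k .$$
> 2. Compute $\widehat\beta_k=-\frac1tP_1[\widehat F_k\widehat H_k^{-1}\widehat\psi_k]$ and, for $l\le k$,
> $$\widehat V_{kl}=\tfrac1N\big(P_1[\widehat\psi_k\widehat\psi_l^\top]+1\{k=l\}\,\tau^2\widehat\delta_k^2\widehat H_k\big).$$
> 3. Extend the block factorization $\widehat V=\widehat R\widehat D\widehat R^\top$, and predict
> $$\widehat p_k=\widehat\beta_k+\textstyle\sum_{l<k}\widehat R_{kl}\big(y_l-(1-\lambda)\widehat p_l\big).$$
> 4. Independently for $b=1,\dots,B$, draw $y^*_{k,b}\sim\mathcal N((1-\lambda)\widehat p_k,\widehat D_k)$ and put $\mathfrak e^*_{k,b}=\widehat H_k^{-1}y^*_{k,b}$.
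> 5. Independently draw $\nu_k\sim\mathcal N(0,\frac{\tau^2}N\widehat\delta_k^2\widehat H_k^{-1})$.
>
> **Return:** the step $s_k=\widetilde\Delta_k+\lambda\widehat H_k^{-1}\widehat p_k+\nu_k$, the replicates $\mathfrak e^*_{k,b}$, and the $b_\alpha$-th smallest value $\widehat q_k$ among the $\rho_k(\mathfrak e^*_{k,b})$.

If a required inverse does not exist, any fixed output may be returned.

### 2.3. Computational Cost

Iteration $k$ costs $\mathcal O(ktd^2+k^2d^3+Bd^2)$ on one worker, independently of $n$. The residual $y_k$ requires one Hessian-vector product. This product is first needed at iteration $k+1$, so it can share a data pass and a communication round with the next gradient. It is free if $f$ is quadratic and $w_{k+1}-w_k$ is a nonzero multiple of $s_k$.

## 3. Theory

**Theoretical setup.** We run $T$ iterations, with $t\ge3$ and $m\le t$. The history $\mathcal H_k$ consists of an independent random seed, together with the steps and replicates returned through iteration $k$. An *optimizer* chooses $w_k$ and a vector $g_k\ne0$ as arbitrary measurable functions of $\mathcal H_{k-1}$. It may use the full data, but it sees the sample only through the history. This includes line searches and momentum. Since $g_k$ need not be the gradient, it also includes inner iterations for a Newton system.

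**Assumption 1.** *There is a number $L\ge d$ such that, at every point the optimizer can visit, $H_k$ is positive definite and $\max_i\operatorname{tr}(H_k^{-1}h_i(w_k))\le L$.*

For a ridge penalty, this maximum is the product $\mu_k^\gamma d_k^\gamma$ of coherence and effective dimension used by Chen & Lopes (2020).

**Notation and definitions.** Put

$$u_k=H_k^{-1/2}g_k/\delta_k,\qquad F_k(i)=H_k^{-1/2}\big(h_i(w_k)-Ph(w_k)\big)H_k^{-1/2},\qquad \psi_k(i)=F_k(i)u_k,$$

$$V_{kl}=P[\psi_k\psi_l^\top]+1\{k=l\}\tau^2I_d,\qquad \beta_k=-\tfrac{\sqrt N}{t}P[F_k^2]u_k .$$

Let $V=RDR^\top$ be the block factorization. Define the normalized error and its prediction by

$$Y_k=\tfrac{\sqrt N}{\delta_k}H_k^{1/2}\mathfrak e_k,\qquad p_k=\beta_k+\textstyle\sum_{l<k}R_{kl}\big(Y_l-(1-\lambda)p_l\big),$$

and normalize the replicates in the same way to obtain $Y^*_{k,b}$. Both $p_k$ and $D_k$ are functions of $\mathcal H_{k-1}$.

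The *ideal process* uses the same optimizer, but generates each iteration so that

$$Y_k,\,Y^*_{k,1},\dots,Y^*_{k,B}\ \text{ are i.i.d. }\ \mathcal N\big((1-\lambda)p_k,D_k\big)\ \text{ given }\mathcal H_{k-1}.\tag{1}$$

In this process, the bootstrap is exact at every iteration. Our main result states that Algorithm 1 is close to it.

**Theorem 1.** *Under Assumption 1, for every optimizer and both values of $\lambda$, the total variation distance between the laws of $\mathcal H_T$ under Algorithm 1 and under the ideal process is at most $c\,\omega$, where*

$$\omega=\frac{\sqrt B\,(TL)^{5/2}\log(t)^{3/2}}{\tau^3\sqrt t}.$$

**Corollary 1** (Coverage). *Suppose Assumption 1 holds.*

*(a) For every $k\le T$ and every event $A$ determined by $\mathcal H_{k-1}$,*
$$\mathbb P\big(A\cap\{\rho_k(\mathfrak e_k)>\widehat q_k\}\big)\le\alpha\,\mathbb P(A)+c\,\omega .$$
*If $\rho_k$ is a nonzero seminorm, the left side is also at least $(\alpha-\frac1{B+1})\mathbb P(A)-c\,\omega$.*

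*(b) Let $K\le T$ be a random iteration such that $\{K=k\}$ is determined by $\mathcal H_{k-1}$ and the replicates of iteration $k$. Then*
$$\mathbb P\big(\rho_K(\mathfrak e_K)>\widehat q_K\big)\le\alpha+c\sqrt{\log(2T)/B}+c\,\omega .$$

Part (b) covers the rule of stopping when $\widehat q_k$ first falls below a tolerance.

For the next result, let $s_k^{\rm fresh}$ be the ordinary randomized step at the same $(w_k,g_k)$, computed from $N$ newly drawn rows and dithered as in step 5.

**Corollary 2** (Kept versus fresh samples). *Suppose Assumption 1 holds and $\lambda=1$. For every $k\le T$ and every symmetric convex set $\mathcal C$ determined by $\mathcal H_{k-1}$,*
$$\mathbb P(\Delta_k-s_k\in\mathcal C)\ \ge\ \mathbb P(\Delta_k-s_k^{\rm fresh}\in\mathcal C)-c\,\omega .$$
*The same inequality holds with $s_k^{\rm fresh}$ replaced by $s_k+v$, for any vector $v$ determined by $\mathcal H_{k-1}$.*

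**Remarks.** Under fresh sampling, Theorem 1 applies to each iteration with $T=1$. In that setting, the bound of Chen & Lopes (2020) concerns the decrement and requires a variance lower bound. It scales as $\mathbb E[(\mu_k^\gamma d_k^\gamma)^3]/\sqrt t$, up to logarithms and a factor depending on $\gamma$, plus $\sqrt{\log(B)/B}$. Our bound has exponent $5/2$ and covers every error measure, and $B=19$ suffices for asymptotic 95% coverage. The dithering takes the place of the variance condition.

On the other hand, our bound uses a uniform constant $L\ge d$, so it does not benefit from a small effective dimension. We do not claim that its exponents are sharp, and we do not treat sampling without replacement.

## 4. Examples

In place of simulations, we examine two least-squares problems, with $\varphi(z,b)=\frac12(z-b)^2$, where the effect of keeping the sample can be calculated.

**Failure of the ordinary bootstrap.** Let $r(w)=\frac\gamma2\|w\|^2$ with $\gamma\ge0$. Choose the data so that a uniformly drawn row has i.i.d. coordinates, equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$. Any multiple of $6^d$ can serve as $n$. This problem has condition number 1 and coherence 3, and it satisfies the variance assumption of Chen & Lopes (2020).

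Their bootstrap resamples each worker's rows with $g_k$ held fixed, and compares the recomputed step or decrement with the original one. Below, $C_k=\frac1{k+1}\binom{2k}k$ is the $k$-th Catalan number and $\Phi$ is the standard normal distribution function.

**Theorem 2.** *Run $w_{k+1}=w_k-\widetilde\Delta_k$ on this problem with a kept sample, from a fixed non-optimal $w_1$. Fix $m\ge1$, $k\ge1$ and $\alpha\in(0,1)$. Let $t,B\to\infty$, and then let $d\to\infty$. At iteration $k+1$, the coverage of the ordinary bootstrap's $(1-\alpha)$ bound for the relative decrement error tends to*

$$2\Phi\Big(\Phi^{-1}(1-\tfrac\alpha2)\,\frac{C_k}{\sqrt{C_{2k+1}}}\Big)-1 .$$

*For the relative $\ell_2$ error of the step, the ratio of the true error to the bootstrap bound tends in probability to $\sqrt{C_{k+1}/C_k}>1$, so the coverage tends to zero. The same limits hold for steps dithered with $\tau\to0$.*

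For $\alpha=0.05$, the limits are as follows.

| Iteration | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Decrement coverage | 0.619 | 0.455 | 0.364 | 0.306 | 0.266 |
| Step error / bound | 1.41 | 1.58 | 1.67 | 1.73 | 1.77 |

The theorem makes no claim about the logistic regression experiments of Chen & Lopes (2020), in which the early gradients may be governed mainly by the nonlinearity of $f$.

**The gain from correction.** In the normalized Gaussian description, the corrected step has mean squared error $\operatorname{tr}D_k$, while a fresh step has at least $\operatorname{tr}V_{kk}$. The next result shows that the ratio can be arbitrarily small.

**Proposition 1.** *Let $r=0$, let the rows be $\sqrt d$ times the standard basis vectors in equal proportions, and let $g_1\propto(1,\dots,1)$. Then, for every optimizer and every $k\ge2$,*
$$\operatorname{tr}D_k\le2\tau^2d\qquad\text{and}\qquad\operatorname{tr}V_{kk}=d-1+\tau^2d .$$

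## Appendix A. Two Lemmas

**Lemma 1.** *For $k\le T$, let $\psi_k(i)\in\mathbb R^d$ be measurable functions of $(z_1,\dots,z_{k-1})$ with $P\psi_k=0$. Suppose the stacked vectors $\psi(i)\in\mathbb R^{Td}$ always satisfy $\|\psi(i)\|\le\sigma_\infty$ and $P\|\psi\|^2\le\sigma_2^2$. For $\pi\in\mathbb R^n$, let $\mathbb Q_\pi$ be the law of the recursion*

$$Z_k=\textstyle\sum_i\pi_i\psi_k(i;Z_1,\dots,Z_{k-1})+\tau\xi_k,\qquad\xi_k\ \text{i.i.d. }\mathcal N(0,I_d).$$

*Let $\mathbb Q^{\rm emp}$ be the mixture in which $\sqrt N\pi$ is the count vector of $N$ independent uniform indices. Let $\mathbb Q^{\rm G}$ be the mixture in which $\pi\sim\mathcal N(0,I_n/n)$. Then:*

*(a)* $\displaystyle d_{\rm TV}(\mathbb Q^{\rm emp},\mathbb Q^{\rm G})\lesssim\frac{\sigma_\infty\sigma_2^2}{\tau^3\sqrt N}+\frac{\sigma_\infty^4}{\tau^4N}$.

*(b) Write $V=P[\psi\psi^\top]+\tau^2I=RDR^\top$ and $v=R^{-1}Z$. Under $\mathbb Q^{\rm G}$, the law of $v_k$ given $Z_1,\dots,Z_{k-1}$ is $\mathcal N(0,D_k)$.*

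*Proof.* (a) Both random weight vectors are sums of $N$ i.i.d. terms, which we exchange one at a time. By convexity, it suffices to fix the sum $\pi$ of the other terms.

Let $\mathbb E$ denote expectation under $\mathbb Q_\pi$, and regard the noise vector $\xi$ of this recursion as a function of $Z$. Put

$$\mathsf v_i=\frac{\psi(i)}{\tau\sqrt N},\qquad M_i=\mathsf v_i^\top\xi,\qquad S_i=\|\mathsf v_i\|^2\le\epsilon^2:=\frac{\sigma_\infty^2}{\tau^2N},\qquad A=P[\mathsf v\mathsf v^\top].$$

Increasing $\pi_i$ by $h/\sqrt N$ gives a law with likelihood ratio $\Lambda_i(h)=\exp(hM_i-h^2S_i/2)$. Write $\mathbb E^h$ for expectation under that law. Differentiation gives

$$\Lambda_i'''(h)=\Lambda_i(h)\big[(M_i-hS_i)^3-3S_i(M_i-hS_i)\big].$$

Under $\mathbb E^h$, the variable $M_i-hS_i$ is a sum of inner products of predictable vectors with independent standard Gaussian vectors. It can be represented as a Brownian integral with quadratic variation $S_i$. The Burkholder–Davis–Gundy and Hölder inequalities therefore give

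$$\mathbb E|\Lambda_i'''(h)|\lesssim\mathbb E^hS_i^{3/2}\le\epsilon\,\mathbb E^hS_i .$$

For $h\in[0,1]$, the Kullback–Leibler divergence of the shifted law from $\mathbb Q_\pi$ is $h^2\mathbb E^hS_i/2\le\epsilon^2/2$. Pinsker's inequality then gives $\mathbb E^hS_i\le\mathbb ES_i+\epsilon^3$.

Now apply Taylor's formula and average over $i$. Since $PM=0$, $PM^2=\xi^\top A\xi$ and $PS=\operatorname{tr}A$, the likelihood ratio $\Lambda^{\rm emp}=P\Lambda(1)$ for an added uniform index satisfies

$$\mathbb E\big|\Lambda^{\rm emp}-1-\tfrac12(\xi^\top A\xi-\operatorname{tr}A)\big|\lesssim\frac{\epsilon\sigma_2^2}{\tau^2N}+\epsilon^4.\tag{2}$$

For an added Gaussian term, integration at each fixed value of $Z$ gives

$$\begin{aligned}\Lambda^{\rm G}&=\det(I+A)^{-1/2}\exp\big(\tfrac12\xi^\top A(I+A)^{-1}\xi\big)\\&\ge1+\tfrac12(\xi^\top A\xi-\operatorname{tr}A)-\tfrac12\epsilon^2\xi^\top A\xi .\end{aligned}$$

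Here we used $e^y\ge1+y$, $\log\det(I+A)\le\operatorname{tr}A$ and $A(I+A)^{-1}\succeq(1-\epsilon^2)A$. By the martingale isometry, $\mathbb E\,\xi^\top A\xi=\mathbb E\operatorname{tr}A\le\epsilon^2$.

The total variation cost of one exchange is $\mathbb E(\Lambda^{\rm emp}-\Lambda^{\rm G})_+$, which is thus at most a constant times the right side of (2). Summing over the $N$ exchanges proves (a).

(b) At a fixed point $z$, the vectors $\psi(i)$ are fixed. Integrating out $\pi$ shows that the density of $\mathbb Q^{\rm G}$ at $z$ is the $\mathcal N(0,V(z))$ density at $z$. This is the product over $k$ of the $\mathcal N(0,D_k)$ densities at $z_k-\sum_{l<k}R_{kl}v_l$. Both $D_k$ and the subtracted sum depend only on $z_1,\dots,z_{k-1}$, so these factors are the conditional densities. ∎

**Lemma 2.** *Consider two $T$-step processes with the same initial law. Suppose that, at every "good" state, the transition law of the first has Kullback–Leibler divergence at most $\epsilon^2$ from that of the second. Then their total variation distance is at most $\sqrt{2T}\,\epsilon$ plus the probability that the second makes a transition from a state that is not good.*

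*Proof.* Define a hybrid that follows the first process at good states and the second elsewhere. By the chain rule and Pinsker's inequality, it is within $\epsilon\sqrt{T/2}$ of the second process. It can be coupled with the first process until a bad state is reached. The probability of that event is within $\epsilon\sqrt{T/2}$ of its value under the second process. ∎

## Appendix B. Proof of Theorem 1

We may assume that $\omega$ is below a small absolute constant. Then $t$ is large, $TL\le t$ and $1/\tau\le t$. Put

$$x=10\,TL\log t,\qquad\theta=\sqrt{x/t},\qquad\zeta=c\sqrt L\,\theta,\qquad\eta=c\sqrt T L\,\theta/\tau,$$

with sufficiently large constants. Both $\zeta$ and $\sqrt T\eta$ are $\lesssim\omega$, and hence small.

Let $E_{k,j}=P_jF_k$ and $W_{k,j}=I+E_{k,j}=H_k^{-1/2}\widetilde H_{k,j}H_k^{-1/2}$. The matrices $H_k^{-1/2}h_i(w_k)H_k^{-1/2}$ are positive semidefinite with norm at most $L$. Their $P$-average is $\preceq I$, and their $P_1$-average is $\preceq W_{k,1}$. Therefore

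$$\|F_k(i)\|\le L,\qquad PF_k^2\preceq LI,\qquad P_1(F_k-E_{k,1})^2\preceq LW_{k,1}.\tag{3}$$

The identity $I-W^{-1}=E-E^2W^{-1}$, valid for invertible $W=I+E$, gives

$$\tfrac{\sqrt N}{\delta_k}H_k^{1/2}(\Delta_k-\widetilde\Delta_k)=X_k-J_k,\tag{4}$$

where

$$X_k=\tfrac{\sqrt N}m\textstyle\sum_jP_j\psi_k,\qquad J_k=\tfrac{\sqrt N}m\sum_jE_{k,j}^2W_{k,j}^{-1}u_k .$$

### Step 1: A linear process

Define a process with the same sample and optimizer by

$$Z_k=X_k+\tau\xi_k,\qquad Y_k=Z_k+\beta_k-\lambda p_k,\qquad Y^*_{k,b}=(1-\lambda)p_k+D_k^{1/2}\xi^*_{k,b},$$

where all $\xi_k$ and $\xi^*_{k,b}$ are independent standard Gaussian vectors. Given the seed and the $\xi^*_{k,b}$, the history $\mathcal H_{k-1}$ is a function of $Z_1,\dots,Z_{k-1}$. By (3), Lemma 1 applies with $\sigma_\infty^2=TL^2$ and $\sigma_2^2=TL$.

The vectors $v_k=Y_k-(1-\lambda)p_k$ satisfy $v_k=Z_k-\sum_{l<k}R_{kl}v_l$. By Lemma 1(b), replacing the sample with Gaussian weights therefore produces exactly the ideal process (1). By Lemma 1(a), the distance between the linear and ideal histories is

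$$\lesssim\frac{T^{3/2}L^2}{\tau^3\sqrt N}+\frac{T^2L^4}{\tau^4N}\lesssim\omega.\tag{5}$$

It remains to compare Algorithm 1 with the linear process, using Lemma 2.

### Step 2: Good states

The state before iteration $k$ consists of the sample and $\mathcal H_{k-1}$. Stack vectors and matrices over iterations $1,\dots,k$, and put $\varepsilon_l=D_l^{-1/2}v_l$. Call the state good if, for all $l\le k$ and $j\le m$:

- (G1) $\|E_{l,j}\|\le\zeta$;
- (G2) $\|J_l+\beta_l\|\le cLx\theta$;
- (G3) $\|V^{-1/2}(P_1-P)[\psi\psi^\top]V^{-1/2}\|\le c\sqrt TL\theta/\tau$;
- (G4) $\|(P_1-P)[F_l^2]u_l\|\le cL^{3/2}\theta$;
- (G5) $\sum_{l<k}\|\varepsilon_l\|^2\le x$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $A$ be a centered $d_1\times d_2$ random matrix with $\|A\|\le b$ and $\|\mathbb EAA^\top\|\vee\|\mathbb EA^\top A\|\le\sigma^2$. Then the average of $t$ independent copies has norm at most $\sigma\sqrt{2x/t}+bx/t$, except with probability $(d_1+d_2)e^{-x}$.

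*A fixed history.* First fix the history, and draw the sample independently of it. Bernstein's inequality and (3) give (G1), (G3) and (G4), with $(b,\sigma^2)$ of order

$$(L,L),\qquad(TL^2/\tau^2,\,TL^2/\tau^2),\qquad(L^2,L^3),$$

respectively. For (G3), we used $\|V^{-1/2}\psi(i)\|^2\le TL^2/\tau^2$ and $P[\psi\psi^\top]\preceq V$.

For (G2), consider the truncated vectors

$$\chi_j=E_{l,j}^2W_{l,j}^{-1}u_l\,1\{\|E_{l,j}\|\le\zeta\}.$$

They are i.i.d. in $j$ and have norm at most $2\zeta^2$. Their average is within $c\zeta^2\sqrt{x/m}$ of its mean, by Bernstein's inequality if $x\le m$ and trivially otherwise.

Next, $\mathbb EE_{l,j}^2=PF_l^2/t$ and $E^2W^{-1}-E^2=-E^3W^{-1}$. Hence

$$\big\|\mathbb E\chi_j-\tfrac1tP[F_l^2]u_l\big\|\le2\,\mathbb E\|E_{l,j}\|^3+2dL^2e^{-x}\lesssim(L\log(t)/t)^{3/2}.$$

The last bound uses Bernstein's inequality at level $10\log t$, together with $\|E_{l,j}\|\le L$. After multiplication by $\sqrt N$, the fluctuation is $\lesssim Lx\theta$. The error in the mean is $\lesssim x\theta$, because $\sqrt N\le t$. This gives (G2) on the event (G1).

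Altogether, for a fixed history, (G1)–(G4) hold at all iterations except with probability $8t^2e^{-x}$.

*The adaptive history.* Now consider the linear process, given the seed and the $\xi^*_{k,b}$. The conditional density of $Z$ given the sample is at most $\tau^{-Td}\le t^{Td}$. Since $\|X_k\|\le\sqrt NL\le t^2$, the vector $Z$ lies in $[-2t^2,2t^2]^{Td}$ except with probability $1/t$. Integrating the fixed-history bound over this box shows that (G1)–(G4) fail with probability at most

$$1/t+(4t^3)^{Td}\cdot8t^2e^{-x}\le2/t .$$

In the ideal process, $\sum_{l\le T}\|\varepsilon_l\|^2$ is chi-squared with $Td$ degrees of freedom, so (G5) fails with probability at most $1/t$. By (5), all states of the linear process are good except with probability $c\,\omega$.

### Step 3: Estimating the covariance and bias

Fix a good state. Express the algorithm's quantities in the coordinates obtained by multiplying the $l$-th residual by $\sqrt NH_l^{-1/2}/\delta_l$. This sends $y_l$ to $Y_l$, and block factorizations transform compatibly. We keep the same symbols.

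With $E_l=E_{l,1}$, $W_l=W_{l,1}$ and $\kappa_l=u_l^\top W_l^{-1}u_l$, the estimates become

$$\widehat V=P_1[\widehat\psi\widehat\psi^\top]+\tau^2\operatorname{diag}(\kappa_lW_l),\qquad\widehat\beta_l=-\tfrac{\sqrt N}tP_1\big[(F_l-E_l)W_l^{-1}\widehat\psi_l\big],$$

where now $\widehat\psi_l=(F_l-E_l)W_l^{-1}u_l$. Since

$$\widehat\psi_l-\psi_l=(F_l-E_l)(W_l^{-1}-I)u_l-E_lu_l,$$

it follows from (3) and (G1) that

$$P_1\|\widehat\psi_l\|^2\lesssim L,\qquad P_1\|\widehat\psi_l-\psi_l\|^2\lesssim L\zeta^2.\tag{6}$$

Thus $P_1\|V^{-1/2}(\widehat\psi-\psi)\|^2\lesssim TL\zeta^2/\tau^2$. We also have $P_1[\psi\psi^\top]\preceq2V$ by (G3), and $\|\kappa_lW_l-I\|\lesssim\zeta$ by (G1). Expanding $\widehat\psi\widehat\psi^\top$ around $\psi\psi^\top$ and using Cauchy–Schwarz and (G3) gives

$$\|V^{-1/2}\widehat VV^{-1/2}-I\|\le\eta.\tag{7}$$

For the bias, write

$$P_1\big[(F_l-E_l)W_l^{-1}\widehat\psi_l\big]-P_1[F_l^2]u_l=P_1\big[(F_l-E_l)(W_l^{-1}\widehat\psi_l-\psi_l)\big]-E_l^2u_l .$$

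By Cauchy–Schwarz, (3) and (6), this has norm $\lesssim L\zeta$. Together with (G4) and $\sqrt N\le t$, this yields

$$\|\widehat\beta_l-\beta_l\|\lesssim L^{3/2}\theta.\tag{8}$$

### Step 4: Stability of the prediction

Put $\Gamma=RD^{1/2}$, so that $V=\Gamma\Gamma^\top$ and $\|\Gamma^{-1}\|\le1/\tau$. By (7), we can write $\Gamma^{-1}\widehat V\Gamma^{-\top}=I+\Theta$ with $\|\Theta\|\le\eta$. Let $UD'U^\top$ be the block factorization of this matrix.

Each $D'_l$ is a Schur complement of a principal submatrix of $I+\Theta$, so $\|D'_l-I\|\le\eta$. Using the subscript $<l$ for the first $l-1$ blocks, we have

$$U_{l,<l}=\Theta_{l,<l}\big(U_{<l}(D'_{<l})^{1/2}\big)^{-\top}(D'_{<l})^{-1/2}.$$

The last two factors each have norm at most $(1-\eta)^{-1/2}$. Hence every block row of $U-I$ has norm at most $2\eta$, and $\|U-I\|\le2\sqrt T\eta\le\frac12$. By uniqueness of the block factorization,

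$$\widehat R=\Gamma UD^{-1/2},\qquad\widehat D_l=D_l^{1/2}D'_lD_l^{1/2}.\tag{9}$$

The predictions through iteration $k$ do not involve $Y_k$, so we may choose $Y_k$ to make $v_k=0$. Define

$$\mathsf a=(U-I)\varepsilon+\Gamma^{-1}(\widehat\beta-\beta),\qquad\text{so that}\qquad\Gamma\mathsf a=(\widehat R-R)v+\widehat\beta-\beta .$$

By (G5) and (8), $\|\mathsf a\|\lesssim\sqrt{Tx}\,\eta$. There are two cases.

- If $\lambda=1$, both predictions are applied to $v=Y$, and so $\widehat p-p=\Gamma\mathsf a$.
- If $\lambda=0$, put $\widehat v=Y-\widehat p$. Then $Y=\beta+Rv=\widehat\beta+\widehat R\widehat v$, and so $\widehat p-p=v-\widehat v=\widehat R^{-1}\Gamma\mathsf a=D^{1/2}U^{-1}\mathsf a$.

The $k$-th block rows of $\Gamma$ and $D^{1/2}$ have squared norm at most $\|V_{kk}\|\le2L$. In both cases, therefore,

$$\|\widehat p_k-p_k\|\lesssim\sqrt{LTx}\,\eta,\qquad\|p_k\|\le\|\beta_k\|+\sqrt{2Lx}\lesssim\sqrt{Lx}.\tag{10}$$

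### Step 5: Comparing the transitions

Given a good state, $Y_k$ and the replicates are independent Gaussian vectors in both processes. By (4), their laws are as follows.

| | Algorithm 1 | Linear process |
|---|---|---|
| $Y_k$ | $\mathcal N(X_k-J_k-\lambda W_k^{-1}\widehat p_k,\ \tau^2\kappa_kW_k^{-1})$ | $\mathcal N(X_k+\beta_k-\lambda p_k,\ \tau^2I)$ |
| $Y^*_{k,b}$ | $\mathcal N((1-\lambda)W_k^{-1}\widehat p_k,\ W_k^{-1}\widehat D_kW_k^{-1})$ | $\mathcal N((1-\lambda)p_k,\ D_k)$ |

If $\Xi=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$ has norm at most $\frac12$, the formula for Gaussian divergence gives

$$\mathrm{KL}\big(\mathcal N(\mu_1,\Sigma_1)\,\|\,\mathcal N(\mu_0,\Sigma_0)\big)\le\|\Sigma_0^{-1/2}(\mu_1-\mu_0)\|^2+d\|\Xi\|^2 .$$

Put $\omega_0=T^2L^{5/2}\log(t)^{3/2}/(\tau^2\sqrt t)$. Both covariances in the last column are $\succeq\tau^2I$. By (G1), (G2) and (10), the means in each row differ by

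$$\lesssim Lx\theta+\sqrt{LTx}\,\eta+\zeta\sqrt{Lx}\lesssim\tau\omega_0 .$$

In the first row, $\|\Xi\|\lesssim\zeta$. In the second row, (9) gives $I+\Xi=(I+A)D'_k(I+A)^\top$, where

$$A=D_k^{-1/2}(W_k^{-1}-I)D_k^{1/2},\qquad\|A\|\lesssim\zeta\sqrt L/\tau\lesssim\eta .$$

In both rows, then, $\|\Xi\|\lesssim\eta$ and $d\|\Xi\|^2\lesssim\omega_0^2$.

The divergence of one transition is thus $\lesssim B\omega_0^2$. By Lemma 2 and Step 2, Algorithm 1 is within $c\sqrt{TB}\,\omega_0+c\,\omega\lesssim\omega$ of the linear process. Combining this with (5) proves the theorem. ∎

## Appendix C. Proofs of the Corollaries

**Corollary 1.** By Theorem 1, it suffices to work in the ideal process. Given $\mathcal H_{k-1}$, the true error and its replicates are exchangeable. The conditional probability of exceeding $\widehat q_k$ is therefore at most $1-b_\alpha/(B+1)\le\alpha$. If $\rho_k$ is a nonzero seminorm, ties have probability zero because $D_k\succ0$, and the first bound is an equality. This proves (a).

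For (b), let $\Psi_k$ be the conditional distribution function of $\rho_k(\mathfrak e_k)$, and let $\widehat\Psi_k$ be the empirical distribution function of its replicates. Given $\mathcal H_{k-1}$ and those replicates, the failure probability is

$$1-\Psi_k(\widehat q_k)\le\alpha+\|\widehat\Psi_k-\Psi_k\|_\infty .$$

Multiply by $1\{K=k\}$, sum over $k$, and take expectations. The inequality $\mathbb P(\|\widehat\Psi_k-\Psi_k\|_\infty>s)\le2e^{-2Bs^2}$ (Massart, 1990) and a union bound give $\mathbb E\max_k\|\widehat\Psi_k-\Psi_k\|_\infty\lesssim\sqrt{\log(2T)/B}$. ∎

**Corollary 2.** Condition on $\mathcal H_{k-1}$, and apply Theorem 1 to the fresh sample with $T=1$ and $\lambda=0$. The normalized fresh error is within $c\,\omega$ of $\mathcal N(\beta_k,V_{kk})$ in total variation. Since $D_k\preceq V_{kk}$, this Gaussian law is a mixture of translates of $\mathcal N(0,D_k)$.

Anderson's (1955) inequality states that translating a centered Gaussian law cannot increase the mass of a symmetric convex set. Hence $\mathcal N(0,D_k)$ gives the normalized image of $\mathcal C$ at least as much mass as $\mathcal N(\beta_k,V_{kk})$ does. By (1), $\mathcal N(0,D_k)$ is the conditional law of the corrected error in the ideal process. Averaging over the history and applying Theorem 1 proves the first claim. The second follows in the same way, with a single translate. ∎

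## Appendix D. Proofs for Section 4

**Theorem 2.** Here $H_k=(1+\gamma)I$, and $M=\frac1m\sum_jW_{k,j}^{-1}$ does not depend on $k$. The iteration gives $g_{k+1}=(I-M)g_k$. Put $a_N=(1+\gamma)\sqrt N$.

The coordinates of a random row have the first four moments of a standard Gaussian. By the central limit theorem and the delta method, $a_N(I-M)$ converges in law to a symmetric matrix $G$. Its entries on and above the diagonal are independent centered Gaussians, with variance 2 on the diagonal and 1 elsewhere.

It follows that $a_N^kg_{k+1}\Rightarrow G^kg_1$, jointly with this convergence. Dithering with $\tau\to0$ changes each update by $o_{\mathbb P}(\|g_k\|/a_N)$, so by induction it leaves the limit unchanged. Put $\mathfrak m_p=u_1^\top G^pu_1$. After multiplication by $a_N$, the relative errors of the decrement and the step at iteration $k+1$ converge in law to

$$|\mathfrak m_{2k+1}|/\mathfrak m_{2k}\qquad\text{and}\qquad(\mathfrak m_{2k+2}/\mathfrak m_{2k})^{1/2}.\tag{11}$$

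Both limits have continuous distributions.

Let $M^*$ be the resampled version of $M$. By the bootstrap central limit theorem for means (Bickel & Freedman, 1981) and the delta method, the conditional law of $a_N(M-M^*)$ converges in probability to the law of $G$. For a unit vector $u$, the laws of $u^\top Gu\sim\mathcal N(0,2)$ and $\|Gu\|$ do not depend on $u$. By compactness of the sphere, the convergence of the corresponding bootstrap errors is uniform in $u$. It therefore applies to the sample-dependent direction $u_{k+1}$.

Consequently, the two bootstrap bounds, multiplied by $a_N$, converge in probability to $\sqrt2\,\Phi^{-1}(1-\alpha/2)$ and to the $(1-\alpha)$-quantile of $\|Gu_1\|$. The latter is $\sqrt d\,(1+o(1))$ as $d\to\infty$.

It remains to evaluate (11) as $d\to\infty$. By orthogonal invariance, jointly in $p$,

$$\mathfrak m_p\overset{d}=\frac{\sum_i\lambda_i^p\xi_i^2}{\sum_i\xi_i^2},$$

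where the $\lambda_i$ are the eigenvalues of $G$, and the $\xi_i$ are independent standard Gaussians that are independent of $G$. Wigner's theorem gives $d^{-p-1}\sum_i\lambda_i^{2p}\to C_p$, in probability and in mean. Conditional Chebyshev bounds then give $\mathfrak m_{2p}/d^p\to C_p$ in probability.

For the odd power, Lyapunov's theorem, applied conditionally on the eigenvalues, gives

$$d^{-k-1}\textstyle\sum_i\lambda_i^{2k+1}(\xi_i^2-1)\Rightarrow\mathcal N(0,2C_{2k+1}).$$

Its hypothesis holds because $\sum_i\lambda_i^{8k+4}=\mathcal O_{\mathbb P}(d^{4k+3})$. The remaining term $\operatorname{tr}G^{2k+1}$ has mean zero. By the Gaussian Poincaré inequality, its variance is $\mathcal O(\mathbb E\operatorname{tr}G^{4k})=\mathcal O(d^{2k+1})$, so it is negligible at scale $d^{k+1}$. We conclude that

$$\frac{\mathfrak m_{2k+1}}{\mathfrak m_{2k}}\Rightarrow\mathcal N\Big(0,\frac{2C_{2k+1}}{C_k^2}\Big),\qquad\frac{\mathfrak m_{2k+2}}{d\,\mathfrak m_{2k}}\to\frac{C_{k+1}}{C_k}\ \text{ in probability}.$$

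Comparing these limits with the bootstrap bounds proves the theorem. ∎

**Proposition 1.** Here $H_k=I$, and the matrices $F_k(i)$ are diagonal and do not depend on $k$. Hence $\psi_k=A\psi_1$ with $A=\sqrt d\operatorname{diag}(u_k)$, where we take $u_1$ to have positive entries without loss of generality.

The Schur complement $D_k$ is the smallest error covariance among linear predictions of block $k$ from the earlier blocks. Using the predictor that applies $A$ to block 1 gives

$$D_k\preceq V_{kk}-AV_{1k}-V_{k1}A+AV_{11}A=\tau^2(I+A^2).$$

The right side has trace $2\tau^2d$. The formula for $\operatorname{tr}V_{kk}$ follows from $PF_k^2=(d-1)I$. ∎
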